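# A Short Proof of the Asymptotic Optimality of Semi-Supervised Likelihood Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the input distribution is known, a discriminative model can be trained by reweighting the labeled sample to match it. Sokolovska, Cappé and Yvon showed that the resulting estimator is asymptotically normal and efficient, even under misspecification. We give a short and complete proof of their theorem. An exact identity reduces the limit law to the central limit theorem, and the Cauchy–Schwarz inequality gives optimality. Two of the original assumptions are not needed, and two conditions left implicit are shown to be indispensable.

## 1. Introduction

In many classification tasks, inputs are so much cheaper than labels that their distribution may be treated as known. Whether this helps a model of the conditional probability $P(y|x)$ was settled, for finite input spaces, by Theorem 1 of (Sokolovska et al., 2008). A suitably weighted likelihood yields an efficient estimator, which can improve on maximum likelihood when the model is misspecified.

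The proof sketched in that paper singles out a reference label, lists the other conditional probabilities in a vector, and writes down the inverse Fisher information of this vector. The estimator is then differentiated by the implicit function theorem, and its covariance comes from a block matrix product that is left to the reader. Efficiency is imported from the general theory of maximum likelihood, and the supervised limit from (White, 1982).

Later work treats wider settings with more machinery. (Kawakita & Kanamori, 2013) fit the weights with a density-ratio model, expand two coupled estimating equations, and optimize within the resulting family of estimators. (Xu et al., 2025) show that knowing the marginal centers the efficient influence function conditionally on the input; their lower bound rests on the semiparametric theory of (Bickel et al., 1993). Closest to our treatment of the weights is (Liu et al., 2024). They center a function at its true conditional mean, and must then control a remainder as well as the event that some input is never observed.

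We center at the *empirical* conditional mean, which leaves no remainder and no exceptional event. This is the residual form of post-stratification, familiar in survey sampling (Särndal et al., 1992). The limiting residual then serves twice: it gives the covariance of the estimator, and the perturbation which shows that this covariance cannot be improved. For the lower bound we follow the elementary approach of (Gill & Levit, 1995), but replace the van Trees inequality by the two-point argument of (Hammersley, 1950; Chapman & Robbins, 1951), so that no prior is required.

These devices are classical, as is the Taylor expansion that links them (van der Vaart, 1998, Chapter 5). Our contribution is to combine them into a proof that needs no Fisher information matrix, implicit function theorem or tangent space, and that quotes no theorem on M-estimation or efficiency.

Section 2 gives the identity, states the theorem and specializes it to logistic regression. Section 3 contains two examples concerning the assumptions. The proof is in the Appendix.

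## 2. Estimation with a Known Marginal

The observations $(X_j,Y_j)_{1\le j\le n}$ are i.i.d. on a finite set $\mathcal X\times\mathcal Y$, with law $\pi(x,y)=\eta(y|x)q(x)$, where $q$ is known. The model $g(y|x;\theta)$ is indexed by $\theta\in\Theta\subset\mathbb R^p$. Since $g$ is a probability, the loss $\ell=-\log g$ is nonnegative.

For a real array $\mu$ and a scalar or vector function $f$ on $\mathcal X\times\mathcal Y$, we write $\mu f=\sum_{x,y}\mu(x,y)f(x,y)$. Variances and covariance matrices are denoted by $\mathrm V$.

### 2.1. Preliminary: An Exact Identity

Factor the empirical distribution as $\hat\pi_n(x,y)=\hat\eta_n(y|x)\hat q_n(x)$, with $\hat\eta_n(\cdot|x)=0$ if $x$ has not been observed. Its semi-supervised counterpart is $\hat\pi^s_n(x,y)=\hat\eta_n(y|x)q(x)$.

Given $f$, let $\hat f_n(x)=\sum_y\hat\eta_n(y|x)f(x,y)$ be its empirical conditional mean. For every sample and every distribution $\nu$ with input marginal $q$,

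$$(\hat\pi_n^s-\nu)f=(\hat\pi_n-\nu)(f-\hat f_n). \tag{1}$$

Indeed, $\hat\pi_n(f-\hat f_n)=0$ and $\nu\hat f_n=\sum_xq(x)\hat f_n(x)=\hat\pi^s_nf$. Thus the semi-supervised error on a function is the supervised error on its residual.

### 2.2. General Parametric Model

Let $L_\mu(\theta)=\sum_{x,y}\mu(x,y)\ell(y|x;\theta)$, and let $\psi(\mu)$ be any minimizer of $L_\mu$ on $\Theta$ (an arbitrary point if there is none). The target, the maximum likelihood estimator and the semi-supervised estimator are

$$\theta_\star=\psi(\pi),\qquad\hat\theta_n=\psi(\hat\pi_n),\qquad\hat\theta^s_n=\psi(\hat\pi^s_n).$$

Define the gradient and its residual by

$$u(x,y)=\nabla_\theta\ell(y|x;\theta_\star),\qquad r(x,y)=u(x,y)-\mathrm E_\eta[u\,|\,X=x].$$

The three matrices of (Sokolovska et al., 2008) are then

$$I=\pi(uu^{\mathrm T}),\qquad H=\mathrm E_q\big(\mathrm V_\eta[u|X]\big)=\pi(rr^{\mathrm T}),\qquad J=\nabla^2L_\pi(\theta_\star).$$

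Efficiency has its usual meaning. Call a sequence of distributions $\pi_n$ *local* if each has input marginal $q$ and $\pi_n-\pi=O(n^{-1/2})$. An estimator $T_n$, which may use $q$, is *regular with limit $Z$* if, for every local sequence, $\sqrt n(T_n-\psi(\pi_n))$ converges in law to $Z$ when the $n$ observations are drawn from $\pi_n$. Some restriction of this kind is needed to exclude competitors such as the constant $\theta_\star$.

**Theorem 1** (Sokolovska et al., 2008). *Suppose that*

- *(a) $\pi(x,y)>0$ for all $(x,y)$;*
- *(b) $\theta_\star$ is interior to $\Theta$ and well separated, meaning that $\inf\{L_\pi(\theta):\theta\in\Theta,\ \|\theta-\theta_\star\|>\delta\}>L_\pi(\theta_\star)$ for all $\delta>0$;*
- *(c) each $\ell(y|x;\cdot)$ is twice continuously differentiable;*
- *(d) $J$ is nonsingular.*

*Then $\hat\theta_n$ and $\hat\theta_n^s$ converge almost surely to $\theta_\star$ and, with $\Sigma=J^{-1}HJ^{-1}$,*

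$$\sqrt n(\hat\theta_n-\theta_\star)\xrightarrow{L}\mathcal N(0,J^{-1}IJ^{-1}),\qquad\sqrt n(\hat\theta^s_n-\theta_\star)\xrightarrow{L}\mathcal N(0,\Sigma).\tag{2}$$

*The estimator $\hat\theta^s_n$ is asymptotically efficient: it is regular, and the limit $Z$ of any regular estimator satisfies $\mathrm V[a^{\mathrm T}Z]\ge a^{\mathrm T}\Sigma a$ for all $a\in\mathbb R^p$.*

The original statement also assumes that $\ell$ is bounded and $H$ nonsingular. We use neither assumption. The Cramér–Rao and convolution forms of efficiency hold as well, and are derived at the end of the Appendix.

Condition (b) spells out the original assumption that $\theta_\star$ is the unique minimizer. The original proof needs interiority to set the gradient to zero, and separation to identify the global minimizer with the nearby root of the gradient. Section 3 shows that the statement is false if either is omitted.

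For an interior minimizer, separation follows from uniqueness when $\Theta$ is compact, or when $\Theta$ and $L_\pi$ are convex. If the estimators are instead understood as local minimizers, one may replace $\Theta$ by a small closed ball around $\theta_\star$, and separation is again automatic.

### 2.3. Application to the Logistic Model

Take $\mathcal Y=\{0,1\}$, a set $\mathcal X$ spanning $\mathbb R^p$, and $\ell(y|x;\theta)=\log(1+e^{\theta^{\mathrm T}x})-y\theta^{\mathrm T}x$. Under (a), the Hessian of $L_\pi$ is positive definite. Moreover $L_\pi(\theta)\to\infty$ as $\|\theta\|\to\infty$, because $\ell(0|x;\theta)+\ell(1|x;\theta)\ge|\theta^{\mathrm T}x|$. Theorem 1 therefore applies with $\Theta=\mathbb R^p$, a case that a boundedness assumption would exclude. Here

$$u(x,y)=\{g(1|x;\theta_\star)-y\}x,\qquad r(x,y)=\{\eta(1|x)-y\}x.$$

Reweighting thus removes the approximation error from the gradient and leaves only the label noise, giving $H=\mathrm E_q[\eta(1|X)\eta(0|X)XX^{\mathrm T}]$.

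## 3. Examples

Both examples have binary labels and satisfy the six assumptions printed in (Sokolovska et al., 2008). They justify (b) and play no part in the proof.

### 3.1. A Minimizer on the Boundary

Take a single input, $\eta(1|x)=1/2$, and $g(1|x;\theta)=\theta$ on $\Theta=[1/2,3/4]$. Then $\theta_\star=1/2$ and $H=I=J=4$. Neither estimator can fall below $\theta_\star$, so (2) fails.

### 3.2. A Minimizer That Is Not Separated

Take $\mathcal X=\{1,3\}$, $\pi$ uniform, $\Theta=\mathbb R$ and

$$g(1|x;\theta)=\frac12+\frac{\theta^x}{2(1+\theta^4)}\in[0.2,\,0.8].$$

The unique minimizer is $\theta_\star=0$, with $u=(1-2y)\mathbf 1\{x=1\}$ and $H=I=J=1/2$. Theorem 1 applies on $[-1,1]$, and a second-order expansion gives

$$L_{\hat\pi_n}(0)-\inf_{|\theta|\le1}L_{\hat\pi_n}(\theta)=(\hat\pi_nu)^2+o_p(1/n).$$

Changing $\theta$ into $1/\theta$ exchanges the two inputs. The same formula therefore holds for the infimum over $|\theta|\ge1$, with $u'=(1-2y)\mathbf 1\{x=3\}$ in place of $u$. The pair $\sqrt n(\hat\pi_nu,\hat\pi_nu')$ converges in law to two independent $\mathcal N(0,1/2)$ variables. Hence $P(|\hat\theta_n|>1)\to1/2$, and consistency fails.

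## 4. Conclusion

The asymptotics of likelihood weighting depend on one function, the residual $r$. By (1), it governs the error of the estimator. Because its conditional mean is zero, it also defines a perturbation of $\pi$ that unlabeled data cannot detect, and this gives the matching lower bound. The argument uses the convergence of $\hat\eta_n$ at every input, so continuous input spaces still call for methods such as those discussed in the Introduction.

## Appendix: Proofs

### Proof of Theorem 1

**Step 1: expansion of the minimizer.** Since $\theta_\star$ is interior, $\pi u=0$. We claim that, as the array $\mu$ tends to $\pi$, and whichever minimizer is chosen,

$$\psi(\mu)=\theta_\star-J^{-1}\mu u+o(\|\mu-\pi\|).\tag{3}$$

Put $\varepsilon=\max|\mu/\pi-1|$. As $\ell\ge0$, we have $(1-\varepsilon)L_\pi\le L_\mu\le(1+\varepsilon)L_\pi$. Let $B\subset\Theta$ be a closed ball centered at $\theta_\star$. By (b), for small $\varepsilon$ we have $L_\mu>L_\mu(\theta_\star)$ outside $B$. So $L_\mu$ attains its minimum, and does so only in $B$. Since $B$ can be arbitrarily small, $\psi(\mu)\to\theta_\star$. In particular $\psi(\mu)$ is eventually interior, and

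$$0=\nabla L_\mu(\psi(\mu))=\mu u+J_\mu\,(\psi(\mu)-\theta_\star),$$

where $J_\mu$ is the average of $\nabla^2L_\mu$ over the segment from $\theta_\star$ to $\psi(\mu)$. By (c) and (d), $J_\mu^{-1}\to J^{-1}$. As $\mu u=(\mu-\pi)u=O(\|\mu-\pi\|)$, (3) follows.

**Step 2: limit laws.** By the strong law of large numbers and (a), $\hat\pi_n$ and $\hat\pi_n^s$ tend to $\pi$ almost surely. Consistency follows from (3).

Now draw the sample from any local sequence $\pi_n$, and set $G_n=\sqrt n(\hat\pi_n-\pi_n)$. The central limit theorem for bounded triangular arrays gives $G_nf\xrightarrow{L}\mathcal N(0,\mathrm V_\pi[f])$ for every $f$. In particular $G_n=O_p(1)$, and $\hat\eta_n\to\eta$ in probability. Identity (1) with $\nu=\pi_n$ then shows that $\hat\pi_n^s-\pi_n=O_p(n^{-1/2})$ and that

$$\sqrt n(\hat\pi^s_n-\pi_n)u=G_n(u-\hat u_n)=G_nr+o_p(1).$$

Applying (3) to $\hat\pi_n$, $\hat\pi^s_n$ and $\pi_n$, and subtracting, we obtain

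$$\begin{aligned}\sqrt n(\hat\theta_n-\psi(\pi_n))&=-J^{-1}G_nu+o_p(1),\\ \sqrt n(\hat\theta^s_n-\psi(\pi_n))&=-J^{-1}G_nr+o_p(1).\end{aligned}$$

Since $\mathrm V_\pi[u]=I$ and $\mathrm V_\pi[r]=H$, both estimators are regular with the stated limits. The case $\pi_n=\pi$ is (2).

**Step 3: lower bound.** Fix $a\in\mathbb R^p$, and set $s=-a^{\mathrm T}J^{-1}r$ and $\sigma^2=\pi(s^2)=a^{\mathrm T}\Sigma a$. For real $h$ and large $n$, let

$$\pi_n(x,y)=\pi(x,y)\{1+hs(x,y)/\sqrt n\}.$$

Because $\mathrm E_\eta[s|X]=0$, this sequence is local and $\pi(su)=\pi(sr)=-HJ^{-1}a$. By (3), $\sqrt n\,a^{\mathrm T}(\psi(\pi_n)-\theta_\star)\to h\sigma^2$.

Let $T_n$ be regular with limit $Z$. Then $W_n=\sqrt n\,a^{\mathrm T}(T_n-\theta_\star)$ converges in law to $W=a^{\mathrm T}Z$ under $\pi$, and to $W+h\sigma^2$ under $\pi_n$. Under $\pi$, the likelihood ratio

$$\Lambda_n(h)=\prod_{j=1}^n\{1+hs(X_j,Y_j)/\sqrt n\}$$

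has mean 1 and variance $(1+h^2\sigma^2/n)^n-1\le e^{h^2\sigma^2}-1$.

We must show that $\mathrm V[W]\ge\sigma^2$, so we may assume $\sigma>0$ and $\mathrm E[W^2]<\infty$. Let $c(w)$ be $w$ clipped to $[-K,K]$. The change in the mean of $c(W_n)$ from $\pi$ to $\pi_n$ equals its covariance with $\Lambda_n(h)$ under $\pi$. Applying Cauchy–Schwarz and letting $n\to\infty$ gives

$$\big(\mathrm E[c(W+h\sigma^2)]-\mathrm E[c(W)]\big)^2\le\mathrm V[c(W)]\,(e^{h^2\sigma^2}-1).$$

As $K\to\infty$, dominated convergence yields $h^2\sigma^4\le\mathrm V[W](e^{h^2\sigma^2}-1)$. Divide by $h^2\sigma^2$ and let $h\to0$ to get $\sigma^2\le\mathrm V[W]$. ∎

### Complement: Other Definitions of Efficiency

The proof above does not use this complement. We keep the notation of Step 3.

*Cramér–Rao form.* The scores that preserve $q$ are the functions $t$ with $\mathrm E_\eta[t|X]=0$. Along $(1+\epsilon t)\pi$, at $\epsilon=0$, the information is $\pi(t^2)$ and, by (3), the derivative of $a^{\mathrm T}\psi$ is $\pi(st)$. The information bound is therefore $\sup_{t\ne0}\{\pi(st)\}^2/\pi(t^2)=\sigma^2$, which $\hat\theta^s_n$ attains.

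*Convolution form* (Hájek, 1970). We show that $Z$ is distributed as a $\mathcal N(0,\Sigma)$ vector plus an independent term, by adapting the usual characteristic function argument (see Bickel et al., 1993).

With expectations under $\pi$, the polynomials $h\mapsto\mathrm E[e^{\mathrm iW_n}\Lambda_n(h)]$ are bounded in modulus by $e^{|h|^2\sigma^2/2}$ on $\mathbb C$, by Cauchy–Schwarz. For real $h$ they converge to $e^{\mathrm ih\sigma^2}\mathrm E[e^{\mathrm iW}]$. By Vitali's theorem, a locally bounded sequence of entire functions that converges on $\mathbb R$ converges everywhere to an entire function. The same limit therefore holds at $h=-\mathrm i$.

Expanding the logarithm and using the law of large numbers shows that $\Lambda_n(-\mathrm i)-e^{\sigma^2/2-\mathrm iG_ns}$ is uniformly bounded and tends to zero in probability, where $G_n=\sqrt n(\hat\pi_n-\pi)$. Hence $D_n=\sqrt n(T_n-\theta_\star)+J^{-1}G_nr$ satisfies

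$$\mathrm E[e^{\mathrm ia^{\mathrm T}D_n}]=\mathrm E[e^{\mathrm i(W_n-G_ns)}]\longrightarrow e^{a^{\mathrm T}\Sigma a/2}\,\mathrm E[e^{\mathrm ia^{\mathrm T}Z}].$$

The limit is continuous in $a$, so by Lévy's continuity theorem it is a characteristic function. Multiplying it by $e^{-a^{\mathrm T}\Sigma a/2}$ gives the required factorization. ∎
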